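\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Al}{\mathsf{G}}
\newcommand{\Bk}{\mathcal{B}}
\newcommand{\Sat}{\mathbb{S}}
\newcommand{\Tar}{\mathbb{T}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\dist}{dist}

\title{Exact Online Control Synthesis for Uncertain Systems under Bounded Signal Temporal Logic Specifications with the Fewest Bellman Backups}
\author{Claude}
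\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online control of discrete-time systems with adversarial disturbances under signal temporal logic (STL) specifications. The tube-based temporal logic tree of Yu et al.\ treats a fragment of STL, and its control sets can lose feasibility. Firstly, we replace its sets by integer-valued functions, each of which encodes a chain of remaining specifications and costs one max--min Bellman backup. For every bounded STL formula we determine the exact number of backups needed in the worst case to decide robust satisfiability. The lower bound covers all adaptive randomized algorithms that access the dynamics only through backups, provided that each occurring combination of predicate values holds at infinitely many states. The optimal number never exceeds the number of set computations in the product with the minimal automaton, and it can be exponentially smaller. Secondly, we show that the same functions give an online algorithm that is sound, complete, recursively feasible and maximally permissive for bounded formulas with arbitrary nesting. Under uniform sampling, these four guarantees extend to unbounded ``always'' operators. For the parking task of Yu et al., two function-valued tubes give the exact solution.
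\end{abstract}

\noindent\textbf{Keywords:} Signal temporal logic, uncertain systems, online control synthesis, reachability analysis, query complexity

\section{Introduction}

\subsection{Motivation and Related Work}

Signal temporal logic (STL) \citep{maler} describes robotic tasks with deadlines, dwell times and repeated visits. One way to enforce such a task under disturbances is to solve mixed-integer programs online \citep{raman}. Another is to perform reachability analysis offline and leave only a one-step computation to the controller. The main cost is then the number of backward steps through the dynamics, since each is a computation over the whole state space.

\citet{source} follow the second route. Their tube-based temporal logic tree (tTLT) attaches reachable tubes to the temporal operators and combines them by intersection and union. Their main result (Theorem 5.1 of the arXiv version) concerns formulas with no temporal operator under ``always'' or on the left of ``until''. It asserts that, if the formula is robustly satisfiable and the initial state lies in the root node, then the online control sets remain nonempty and the trajectory satisfies the formula. However, two intersecting tubes need not admit a common policy. This is the leaking corner issue discussed by \citet{jiang}, and Example~\ref{ex:leak} shows that the assertion needs further hypotheses.

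Later work has pursued both nesting and exactness. Nested formulas are treated in continuous time by \citet{yutan}, \citet{peng} and \citet{rousseas}. For systems without disturbances, exact feasible sets are computed by \citet{xyu} and, for nested formulas, by \citet{han}, with one set for each time and each progress status. Exact decompositions of value functions are given by \citet{sharpless} for one player, and by \citet{hirsch} for two players under a monotonicity condition. The general exact method under disturbances is the classical game on the product with a deterministic automaton \citep{belta}. For a bounded formula it takes one predecessor computation for each undecided state of the minimal automaton.

Inclusions between the languages of automaton states are known to be useful. \citet{cfh} prove that the memory needed for a regular safety objective is the width of its left quotients under inclusion, and they also use chain decompositions. Antichain algorithms store only extremal winning states \citep{filiot}; \citet{sun} use such an ordered recursion for repeated dwell tasks. Storing nested winning sets as one function is standard for energy games \citep{brim}. Our upper bound builds on these ideas. In the other direction, lower bounds on the number of symbolic steps have been proved in terms of the size of the system \citep{parys,chatterjee}.

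To our knowledge, the number of backward steps that a \emph{given specification} requires has not been determined. We determine it exactly for every bounded STL formula and attain it with an online synthesis method.

\subsection{Main Contributions and Organization}

The residuals of a formula are the specifications that remain after a finite history. For a bounded formula, let $\rho$ be the number of undecided residuals. Let $\beta\le\rho$ be the least number of inclusion chains into which they can be split so that each chain depends only on earlier ones. Our contributions are the following.
\begin{itemize}
\item[(i)] For every bounded formula and arbitrary dynamics, $\beta$ Bellman backups yield a necessary and sufficient test of robust satisfiability and the largest possible control sets (Theorems~\ref{thm:construct} and~\ref{thm:online}). If the test succeeds, these sets never become empty, and every selection from them satisfies the formula.
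\item[(ii)] The count is optimal for each bounded formula, among randomized adaptive algorithms that access the dynamics only through backups (Theorem~\ref{thm:lower}). If only predecessors of sets are available, the optimum is exactly $\rho$. Both lower bounds assume that each occurring combination of predicate values holds at infinitely many states. They hold already for dynamics that are smooth in the state.
\item[(iii)] For a fragment that contains the overtaking and parking tasks of \citet{source}, as well as patrolling and response tasks, we bound the number of tubes independently of the horizon and of the longest inner window (Proposition~\ref{prop:fragment}). We also give formulas with $\beta\le 2a-1$ and $\rho\ge2^{a-1}$, and formulas in the fragment of \citet{source} for which $\beta$ itself is exponential (Proposition~\ref{prop:sizes}).
\end{itemize}
The guarantees in (i), without the count, also follow from the classical product. What is new is that they are obtained at the exact minimum cost, which can be far below that of the product.

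Section~2 states the problem, and Section~3 constructs the offline data. Section~4 proves optimality and estimates the cost. Section~5 gives the online algorithm, Section~6 revisits two vehicle tasks, and Section~7 concludes.

\medskip\noindent\textbf{Notation.} We write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$, and $\{V\ge c\}=\{x:V(x)\ge c\}$. The finite and infinite words over $\Sigma$ form $\Sigma^*$ and $\Sigma^\omega$. A \emph{chain} is a family of sets totally ordered by inclusion. The \emph{width} of a finite family of sets is the largest number of pairwise incomparable members. By the theorem of \citet{dilworth}, it equals the least number of chains that partition the family.

\section{Preliminaries and Problem Formulation}

\subsection{System dynamics}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in\R^n,\quad u_k\in U,\quad w_k\in W,
\end{equation}
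where $U$ and $W$ are nonempty compact subsets of Euclidean spaces. No regularity of $f$ is assumed. The sampling instants satisfy $0=t_0<t_1<\cdots$ and $t_k\to\infty$. Sampling is \emph{uniform} if $t_k=k\delta$ for some $\delta>0$. A \emph{policy} chooses $u_k$ as a function of $x_0,\dots,x_k$. This includes both the policies $\nu_k(x_k)$ of \citet{source} and controllers with memory.

\subsection{Signal temporal logic}

Formulas are generated by
\[
\varphi::=\top\mid\mu\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\Un_I\varphi_2,
\]
where $\mu$ is a predicate $g_\mu(x)\ge0$ and $I\subseteq[0,\infty)$ is a closed interval. The formula $\varphi_1\Un_I\varphi_2$ holds at $t_k$ if, for some $t_j\in t_k+I$, $\varphi_2$ holds at $t_j$ and $\varphi_1$ holds at all of $t_k,\dots,t_j$. As usual, $\Ev_I\varphi=\top\Un_I\varphi$ and $\Al_I\varphi=\neg\Ev_I\neg\varphi$. A trajectory satisfies $\varphi$ if $\varphi$ holds at $t_0$.

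\begin{definition}
A formula is \emph{robustly satisfiable} from $x_0$ if some policy makes the trajectory from $x_0$ satisfy it for every disturbance sequence.
\end{definition}

\begin{definition}
A formula is \emph{bounded} if all its intervals are bounded. It is a \emph{safety formula} if every until with an unbounded interval lies under an odd number of negations.
\end{definition}

For instance, $\Al_{[0,\infty)}\varphi$ is a safety formula whenever $\varphi$ is bounded.

\subsection{Reachability operators}

For $\Omega\subseteq\R^n$ and a bounded function $V:\R^n\to\R$, the \emph{robust predecessor} and the \emph{Bellman backup} are
\[
\Pre(\Omega)=\{x:\exists u\in U,\ f(x,u,W)\subseteq\Omega\},\qquad
(\Bk V)(x)=\sup_{u\in U}\inf_{w\in W}V(f(x,u,w)).
\]
If $V$ takes finitely many values or $U$ is finite, the supremum is attained, and hence
\begin{equation}\label{eq:level}
\{\Bk V\ge c\}=\Pre(\{V\ge c\})\qquad\text{for all }c\in\R.
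\end{equation}
Thus $\Pre$ is the backup of a two-valued function. On a finite abstraction, either operation is one pass over the transitions. A maximal or minimal reachable tube over $b$ steps, as used in the tTLT, is computed by $b$ applications of $\Pre$ together with set operations \citep[cf.][]{bertsekas}.

\subsection{Problem formulation}

\begin{example}\label{ex:leak}
Let $x_{k+1}=x_k+u_k$, $U=[-1,1]$, $t_k=k$, $x_0=0$, and
\[
\varphi=\Ev_{[0,3]}(x\ge1)\wedge\Ev_{[0,3]}(x\le-1).
\]
The trajectory $0,1,0,-1$ satisfies $\varphi$. The two tubes of the tTLT are $[k-2,\infty)$ and $(-\infty,2-k]$, so $x_0$ lies in the root node and the first control set is all of $U$. After the choice $u_0=0$, the task needs three more steps and only two remain. Hence the hypotheses of Theorem 5.1 of \citet{source} do not ensure its conclusion.
\end{example}

\begin{problem}[Exact online control synthesis]\label{prob}
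Given \eqref{eq:sys}, $\varphi$ and $x_0$, decide whether $\varphi$ is robustly satisfiable. If it is, output at each step all inputs that keep it so, and ensure that every selection of these inputs satisfies $\varphi$. Use as few offline backups as possible.
\end{problem}

Throughout, \emph{either $\varphi$ is bounded, or $\varphi$ is a safety formula and sampling is uniform}.

\begin{remark}
Some restriction on unbounded eventualities is unavoidable in Problem~\ref{prob}. For $\Ev_{[0,\infty)}(x\ge1)$ and the system of Example~\ref{ex:leak}, every input preserves satisfiability, but $u\equiv0$ violates the formula.
\end{remark}

\section{Residual Specifications and Ordered Tubes}

This section describes what remains of a formula after a finite history, and then packs the corresponding satisfiable sets into functions.

\subsection{Residual specifications}

The \emph{label} $\lambda(x)$ is the vector of truth values of the predicates of $\varphi$ at $x$. Let $\Sigma=\lambda(\R^n)$, and let $\mathcal L_\varphi\subseteq\Sigma^\omega$ be the set of label sequences that satisfy $\varphi$.

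\begin{definition}
For $r\subseteq\Sigma^\omega$ and $\alpha\in\Sigma^*$, the \emph{residual} is $r/\alpha=\{v:\alpha v\in r\}$. The residuals $r/\sigma$ with $\sigma\in\Sigma$ are the \emph{successors} of $r$. The languages $\emptyset$ and $\Sigma^\omega$ are called \emph{trivial}. Fix the initial label $\sigma_0=\lambda(x_0)$ and put
\[
r_0=\mathcal L_\varphi/\sigma_0,\qquad
R_k=\{r_0/\alpha:\alpha\in\Sigma^k\}\setminus\{\emptyset,\Sigma^\omega\},\qquad
R=\bigcup_{k\ge0}R_k .
\]
Let $\rho=|R|$, and let $\gamma_k$ be the width of $R_k$.
\end{definition}

These objects do not depend on $f$. The members of $R$ are the undecided states of the minimal automaton of $r_0$.

Suppose that $\varphi$ is bounded. Then there is an $H$ such that satisfaction depends only on $\lambda(x_0),\dots,\lambda(x_H)$, and so $R_k=\emptyset$ for $k\ge H$. The \emph{depth} of a residual is the least $j$ such that membership depends only on the first $j$ letters. Each $r\in R$ has depth between $1$ and $H$, and its successors have smaller depth.

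For a safety formula under uniform sampling, $R$ is also finite. Indeed, $\varphi$ can be written in linear temporal logic and is therefore recognized by a B\"uchi automaton \citep{baier}. Each residual is determined by the set of automaton states reached.

In both cases $\mathcal L_\varphi$ is closed in the product topology. To see this, note that an until is a union of finite intersections, and that the union is finite when the interval is bounded. By induction, subformulas under an even number of negations define closed sets, and the others define open sets. Residuals of closed sets are closed, so every residual $r$ satisfies
\begin{equation}\label{eq:closed}
r/(v_1\cdots v_k)\ne\emptyset\ \text{ for all }k\quad\Longrightarrow\quad v_1v_2\cdots\in r .
\end{equation}

A policy \emph{enforces} $r$ from $x$ if every resulting trajectory $x,x_1,x_2,\dots$ has $\lambda(x_1)\lambda(x_2)\cdots\in r$. Define
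\[
\Sat(r)=\{x:\text{some policy enforces $r$ from }x\},\qquad
\Tar(r)=\{y:y\in\Sat(r/\lambda(y))\}.
\]
Both sets increase with $r$. The formula is robustly satisfiable from $x_0$ exactly when $x_0\in\Sat(r_0)$. The usual dynamic programming principle takes the following form.

\begin{proposition}\label{prop:dp}
Some policy with first input $u$ enforces $r$ from $x$ if and only if $f(x,u,W)\subseteq\Tar(r)$. In particular, $\Sat(r)=\Pre(\Tar(r))$.
\end{proposition}

\begin{proof}
Given such a policy and $y\in f(x,u,W)$, its continuation after the history $x,y$ enforces $r/\lambda(y)$ from $y$. Conversely, apply $u$, observe the next state $y$, and follow a policy that enforces $r/\lambda(y)$ from $y$.
\end{proof}

\subsection{Ordered tubes and their construction}

\begin{definition}
The \emph{chain function} of a chain $C\subseteq R$ is
\[
V^*_C(x)=|\{r\in C:x\in\Sat(r)\}|.
\]
\end{definition}

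Fix a partition of $R$ into chains. For any family $V=(V_C)$ of functions $V_C:\R^n\to\{0,\dots,|C|\}$, put
\[
V\langle r\rangle=\{V_C\ge i\}\quad\text{if $r$ is the $i$-th largest member of }C,
\]
and put $V\langle\emptyset\rangle=\emptyset$ and $V\langle\Sigma^\omega\rangle=\R^n$. Consider the equations
\begin{equation}\label{eq:main}
V_C=\Bk\,T_C[V],\qquad T_C[V](y)=\bigl|\{r\in C:y\in V\langle r/\lambda(y)\rangle\}\bigr| .
\end{equation}
The function $T_C[V]$ is formed pointwise, without using the dynamics.

\begin{definition}
Let $\varphi$ be bounded. A \emph{schedule} is a partition of $R$ into chains $C_1,\dots,C_q$ such that every nontrivial successor of a member of $C_j$ lies in $C_1\cup\dots\cup C_{j-1}$. For $L\in\{1,2,\dots,\infty\}$, let $\beta_L$ be the least length $q$ of a schedule whose chains have at most $L$ members. Write $\beta=\beta_\infty$.
\end{definition}

\begin{theorem}\label{thm:construct}
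Let $\varphi$ be bounded, or a safety formula under uniform sampling. For every system \eqref{eq:sys} and every partition of $R$ into chains, the following hold.
\begin{itemize}
\item[(i)] $V^*\langle r\rangle=\Sat(r)$ for all $r\in R$, and $V^*$ is the pointwise greatest solution of \eqref{eq:main}.
\item[(ii)] If $\varphi$ is bounded, all sets $\Sat(r)$, $r\in R$, are obtained from $\beta_L$ backups of functions with at most $L+1$ values. Moreover,
\begin{equation}\label{eq:bounds}
\beta_1=\rho,\qquad \max_k\gamma_k\le\beta\le\min\Bigl\{\rho,\ \sum_{k<H}\gamma_k\Bigr\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: $V^*$ is a solution.} Let $r$ be the $i$-th largest member of $C$. The sets $\Sat(\cdot)$ are nested along $C$, so $\{V^*_C\ge i\}=\Sat(r)$. Hence $T_C[V^*](y)$ counts the $r'\in C$ with $y\in\Tar(r')$. These sets are nested too, which gives
\begin{equation}\label{eq:target}
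\{T_C[V^*]\ge i\}=\Tar(r).
\end{equation}
By \eqref{eq:level} and Proposition~\ref{prop:dp}, $\{\Bk T_C[V^*]\ge i\}=\Sat(r)=\{V_C^*\ge i\}$. As $i$ is arbitrary, \eqref{eq:main} holds.

\emph{Step 2: $V^*$ is the greatest solution.} Let $V$ solve \eqref{eq:main}, and let $x\in V\langle r\rangle$ with $r$ as above. Some input ensures $T_C[V](y)\ge i$ at every next state $y$. Only $i-1$ members of $C$ are larger than $r$, so $y\in V\langle r'/\lambda(y)\rangle$ for some $r'\in C$ with $r'\subseteq r$. Repeat this choice from $y$, using arbitrary inputs once the residual is $\Sigma^\omega$. Along every resulting trajectory, $x_k\in V\langle s_k\rangle$ for some residual $s_k\subseteq r/(\lambda(x_1)\cdots\lambda(x_k))$. In particular $s_k\neq\emptyset$. By \eqref{eq:closed}, the policy enforces $r$. Thus $V\langle r\rangle\subseteq\Sat(r)$ for all $r$, that is, $V\le V^*$.

\emph{Step 3: the count.} For a schedule, $T_{C_j}[V^*]$ involves only $V^*_{C_1},\dots,V^*_{C_{j-1}}$ and has at most $|C_j|+1$ values. So \eqref{eq:main} can be evaluated in order, with one backup per chain. Listing $R$ by increasing depth gives $\beta_1=\rho$. Every schedule covers $R_k$ by chains, so $\beta\ge\gamma_k$. Finally, partition each $R_k$ into $\gamma_k$ chains, list these for $k=H-1,\dots,0$, and keep only the first occurrence of each residual. The result is a schedule, because nontrivial successors of members of $R_k$ lie in $R_{k+1}$.
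\end{proof}

\begin{remark}\label{rem:tubes}
The last construction uses $\gamma_k$ chain functions at time $k$. We call a sequence of chain functions, one for each time, an \emph{ordered tube}. Thus $\max_k\gamma_k$ ordered tubes suffice. If residuals are indexed by pairs $(k,r)$ with $r\in R_k$, the same proof applies to time-varying dynamics $f_k$. It then uses the backup $\Bk_k$ of $f_k$ exactly $\gamma_k$ times.
\end{remark}

\begin{remark}
By nestedness, $T_C[V^*](y)$ is found by bisection with $\lceil\log_2(|C|+1)\rceil$ lookups. A shortest schedule is found by a finite search that does not involve the dynamics; we do not claim that this search is efficient. For unbounded formulas, we claim no finite number of backups.
\end{remark}

\begin{example}
Let $t_k=k$ and $\varphi=\Al_{[0,b]}\Ev_{[0,c]}\mu$, which lies outside the fragment of \citet{source}. Let $V_k(x)$ count the $e\in\{0,\dots,c\}$ for which the task can be completed from $x$ at time $k$, given a current run of $e$ samples that violate $\mu$. Then $V_{b+c}=c+1$ and $V_k=\Bk T_k$, where
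\[
T_k(y)=\begin{cases}(c+1)\min\{V_{k+1}(y),1\},&g_\mu(y)\ge0,\\ \max\{V_{k+1}(y)-1,0\},&g_\mu(y)<0.\end{cases}
\]
One ordered tube therefore solves this task exactly.
\end{example}

\section{Optimality and Size of the Construction}

We first show that no backup can be saved, for any bounded formula. We then estimate $\beta$ and $\rho$ for several families.

\subsection{A matching lower bound}

\begin{definition}
A \emph{backup algorithm} is given $\varphi$, its predicates, the sampling instants, $U$, $W$ and $x_0$, and must decide robust satisfiability. Its only access to $f$ is a \emph{call}, in which it submits a bounded function $V$ and receives the entire function $\Bk V$. It may be adaptive and randomized, and all other computation is free. It is an \emph{$L$-level} algorithm if each submitted function has at most $L+1$ values. For $L=\infty$ there is no restriction.
\end{definition}

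\begin{theorem}\label{thm:lower}
Let $\varphi$ be bounded and $r_0$ nontrivial, and suppose that $\lambda^{-1}(\sigma)$ is infinite for every $\sigma\in\Sigma$. For every $\varepsilon>0$ there are a state $x_0$ with label $\sigma_0$, compact sets $U$ and $W$, and a finitely supported distribution on continuous maps $f$, smooth in $x$, with the following property. For each $L\in\{1,2,\dots,\infty\}$, every $L$-level backup algorithm that makes fewer than $\beta_L$ calls is correct with probability at most $1/2+\varepsilon$.
\end{theorem}

The proof hides a random secret for each residual $r$. The secret is revealed only by a call that has the target set of $r$ as a superlevel set on a certain finite set of states. This target set in turn encodes the secrets of the successors of $r$. Hiding each query behind earlier answers is an idea from pebbling arguments \citep{dwork} and black-box fixed-point evaluation \citep{parys}. Here the hidden sets must also be the true target sets of $\varphi$ for one time-invariant system, and they may be nested only if the residuals are.

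\begin{proof}
\emph{Step 1: the hidden sets.} Choose $\ell\ge1$ with $\rho^2/\binom{2\ell}{\ell}\le\varepsilon$, and put
\[
K=|\Sigma|^H,\qquad M=1+2\ell|\Sigma|,\qquad Y=[2\ell K].
\]
For $r$ in $R$ or trivial, let $\hat r\subseteq\Sigma^H$ be the set of length-$H$ prefixes of words in $r$, and let $m(r)=|\hat r|$. Then $r=\hat r\,\Sigma^\omega$, and $0<m(r)<K$ for $r\in R$. Counting the prefixes of length $H+1$ in two ways gives
\begin{equation}\label{eq:mean}
\sum_{\sigma\in\Sigma}m(r/\sigma)=|\Sigma|\,m(r).
\end{equation}

Let $X$ be the disjoint union of the \emph{test states} $\Sigma^H$ and the \emph{main states} $\Sigma\times Y$, so that $|X|=KM$. Identify them with distinct points of $\R^n$ such that a test state is labelled by its first letter and $(\sigma,y)$ is labelled by $\sigma$. The hypothesis on $\lambda$ makes this possible.

Independently for each $r\in R$, let the secret $A_r$ be a uniformly random $\ell$-element subset of the $2\ell$-element set
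\[
J_r=[(2m(r)+1)\ell]\setminus[(2m(r)-1)\ell].
\]
Put $E_r=[(2m(r)-1)\ell]\cup A_r$ for $r\in R$, and put $E_\emptyset=\emptyset$ and $E_{\Sigma^\omega}=Y$. In all cases $|E_r|=2\ell m(r)$. Define
\[
Z_r=\hat r\ \cup\ \bigcup_{\sigma\in\Sigma}\bigl(\{\sigma\}\times E_{r/\sigma}\bigr)\ \subseteq X .
\]
Then $Z_\emptyset=\emptyset$ and $Z_{\Sigma^\omega}=X$. From \eqref{eq:mean} and from the test states we obtain
\begin{equation}\label{eq:Z}
|Z_r|=M\,m(r),\qquad Z_r\subseteq Z_{r'}\ \Longrightarrow\ r\subseteq r'.
\end{equation}
In particular, the sets $Z_r$ are distinct.

\emph{Step 2: monotone maps.} For $S\subseteq X$ and the appropriate integer $j$, put
\[
h_\emptyset(S)=\begin{cases}[2j\ell],&|S|=jM,\\ [(2j+1)\ell],&jM<|S|<(j+1)M.\end{cases}
\]
For $Q\subseteq R$, let $h_Q$ agree with $h_\emptyset$, except that $h_Q(Z_r)=E_r$ for $r\in Q$. Then $h_Q(\emptyset)=\emptyset$ and $h_Q(X)=Y$. If $|S|=jM$ with $0<j<K$, then
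\[
[(2j-1)\ell]\subseteq h_Q(S)\subseteq[(2j+1)\ell].
\]
Consequently $|S|<|S'|$ implies $h_Q(S)\subseteq h_Q(S')$. Hence $h_Q$ is monotone under inclusion.

\emph{Step 3: the dynamics $f_Q$.} The inputs are the finitely many pairs $u=(S,z)$ with $z\in S\subseteq X$, identified with distinct real numbers. For $p\in X$, define a set $N(p,u)\subseteq X$ and a point $z(p,u)\in N(p,u)$ as follows.
\begin{itemize}
\item If $p=p_1\cdots p_H$ is a test state, then $z(p,u)=p_2\cdots p_Hp_1$ and $N(p,u)=\{z(p,u)\}$.
\item If $p=(\sigma,y)$, then $z(p,u)=z$. The set $N(p,u)$ is $S$ if $y\in h_Q(S)$, and is $X$ otherwise.
\end{itemize}

We extend these transitions smoothly to $\R^n$ in a way that reveals nothing further. Let $B$ be a closed ball containing $X$, with centre $o$, and let $W=(\{1\}\times X)\cup(\{2\}\times B)$. Choose $\eta>0$ so that the balls of radius $3\eta$ about the points of $X$ are disjoint, and let $p(x)$ be a point of $X$ nearest to $x$. Take smooth functions $\chi_1,\chi_2:\R^n\to[0,1]$ such that
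\begin{itemize}
\item $\chi_1=0$ on $X$, and $\chi_1=1$ where $\dist(x,X)\ge\eta$;
\item $\chi_2=0$ where $\dist(x,X)\le\eta$, and $\chi_2=1$ where $\dist(x,X)\ge2\eta$.
\end{itemize}
Set
\begin{align*}
f_Q(x,u,(1,v))&=(1-\chi_2(x))\,v'+\chi_2(x)\,o,\\
f_Q(x,u,(2,v))&=(1-\chi_1(x))\,z(p(x),u)+\chi_1(x)\,v,
\end{align*}
where $v'=v$ if $v\in N(p(x),u)$, and $v'=z(p(x),u)$ otherwise. The point $p(x)$ matters only where $\dist(x,X)<2\eta$, and it is locally constant where $\dist(x,X)<3\eta$. So $f_Q$ is continuous, and smooth in $x$. Its sets of next states are
\[
f_Q(x,u,W)=\begin{cases}
N(p,u)\cup\bigl((1-\chi_1(x))z(p,u)+\chi_1(x)B\bigr),&\|x-p\|<\eta,\ p\in X,\\
B,&\dist(x,X)\ge\eta .
\end{cases}
\]

Let $\Omega\subseteq\R^n$, and let $x$ be at distance less than $\eta$ from a main state $p=(\sigma,y)$. Then $x\in\Pre(\Omega)$ if and only if
\begin{equation}\label{eq:pre}
y\in h_Q(\Omega\cap X)\quad\text{and}\quad(1-\chi_1(x))z+\chi_1(x)B\subseteq\Omega\ \text{ for some }z\in\Omega\cap X .
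\end{equation}
For sufficiency, use the input $(\Omega\cap X,z)$. For necessity, note that $y\in h_Q(N(p,u))$ for every $u$, and apply monotonicity. At all other $x$, the sets of next states do not depend on $h_Q$. Since $U$ is finite, \eqref{eq:level} applies to every bounded $V$. We conclude:
\begin{itemize}
\item[(P1)] A main state $(\sigma,y)$ lies in $\Pre(\Omega)$ if and only if $y\in h_Q(\Omega\cap X)$.
\item[(P2)] The backup of $V$ under $f_Q$ is determined by $V$ and the sets $h_Q(X\cap\{V\ge c\})$, $c\in\R$.
\end{itemize}
The random system of the theorem is $f=f_R$.

\emph{Step 4: the correct answer.} We show by induction on depth that, under $f_R$,
\begin{equation}\label{eq:true}
\Tar(r)\cap X=Z_r,\qquad \Sat(r)\cap(\Sigma\times Y)=\Sigma\times E_r .
\end{equation}
Both identities are clear for trivial $r$. Let $r\in R$. The only trajectory from a test state $p$ has label sequence $ppp\cdots$, starting with the label of $p$ itself. Hence $p\in\Tar(r)$ exactly when $p\in\hat r$. A main state $(\sigma,y)$ lies in $\Tar(r)$ exactly when it lies in $\Sat(r/\sigma)$, which by induction means $y\in E_{r/\sigma}$. This proves the first identity. The second follows from Proposition~\ref{prop:dp}, (P1) and $h_R(Z_r)=E_r$.

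Fix $y_0\in J_{r_0}$ and take $x_0=(\sigma_0,y_0)$. By \eqref{eq:true}, $\varphi$ is robustly satisfiable from $x_0$ if and only if $y_0\in A_{r_0}$. This event has probability $1/2$.

\emph{Step 5: a simulated run.} Fix the random choices of an $L$-level algorithm that makes at most $q<\beta_L$ calls. We run it against a simulator that keeps a set $D_j\subseteq R$ of residuals whose secrets have been read, with $D_0=\emptyset$. If the simulated answers leave the algorithm undefined or would make it exceed its limits, we stop it with a fixed output.

Let $V_j$ be the $j$-th submitted function. Say that $r\in R$ is \emph{hit} at call $j$ if $Z_r=X\cap\{V_j\ge c\}$ for some $c$. Put
\begin{align*}
Q_j&=\{r\in R:\text{all nontrivial successors of $r$ lie in }D_{j-1}\},\\
D_j&=D_{j-1}\cup\{r\in Q_j:r\text{ is hit at call }j\}.
\end{align*}
The simulator returns the backup of $V_j$ under $f_{Q_j}$.

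The sets $Z_r$ with $r\in Q_j$ are determined by secrets already read, and therefore so is $D_j$. By (P2), the answer requires only the secrets of $D_j$. Thus the simulator selects each secret to read using only those read before. At every stage, conditionally on everything read so far, the unread secrets are still independent and uniform.

Superlevel sets of $V_j$ are nested, so $D_j\setminus D_{j-1}$ is a chain by \eqref{eq:Z}. It has at most $L$ members, because $V_j$ has at most $L$ superlevel sets other than $\emptyset$ and $\R^n$. Each $D_j$ contains the nontrivial successors of its members. If $r_0\in D_j$ for some $j$, then $D_j=R$, and the nonempty increments form a schedule of length at most $q<\beta_L$. This is impossible. So $A_{r_0}$ is never read, and the simulated output is correct with probability exactly $1/2$.

\emph{Step 6: comparison with the real run.} By (P2), the simulated run coincides with the run under $f_R$ unless some $r\notin Q_j$ is hit at a simulated call $j$. Fix $j$ and $r$, and condition on everything read before that call. This fixes $V_j$ and $Q_j$. If $r\notin Q_j$, then $r$ has a nontrivial successor $r/\sigma$ whose secret is unread. At most one of the nested sets $X\cap\{V_j\ge c\}$ has cardinality $Mm(r)$. The equality of this set with $Z_r$ prescribes the value of $A_{r/\sigma}$, so it has probability at most $1/\binom{2\ell}{\ell}$.

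There are at most $q\rho\le\rho^2$ pairs $(j,r)$. Hence the two runs differ with probability at most $\varepsilon$. Averaging over the random choices of the algorithm completes the proof.
\end{proof}

For time-varying dynamics, the number of ordered tubes is optimal at every time.

\begin{corollary}\label{cor:tv}
Under the hypotheses of Theorem~\ref{thm:lower}, for all $q$ and $\varepsilon>0$ there is a distribution on time-varying systems with the following property. An algorithm that makes at most $q$ calls, and that in each run calls $\Bk_k$ fewer than $\gamma_k$ times for some $k$, is correct with probability at most $1/2+\varepsilon$.
\end{corollary}

\begin{proof}
Repeat the proof with an independent secret for each pair $(k,r)$, $r\in R_k$, whose successors are the pairs $(k+1,r/\sigma)$. Define $Z_{k,r}$ from $\hat r$ and the sets $E_{k+1,r/\sigma}$, and build $f_k$ by modifying $h_\emptyset$ only at the sets $Z_{k,r}$. Choose $\ell$ with $qH\rho/\binom{2\ell}{\ell}\le\varepsilon$. Steps 1--4 and 6 are otherwise unchanged. In Step 5, a call to $\Bk_k$ reads the secrets of one chain in $R_k$. The secret of $(0,r_0)$ can be read only after all others, which takes at least $\gamma_k$ calls to $\Bk_k$ for every $k$.
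\end{proof}

\begin{remark}\label{rem:sets}
The case $L=1$ covers every tree built from the predicates by set operations and finite reachable tubes. Under the hypotheses of Theorem~\ref{thm:lower}, if the root of such a tree is exact for all systems, then its tubes have total length at least $\rho$. This is also the relevant count for representations, such as polytopes, that process one set at a time. The theorem does not restrict methods that inspect $f$ directly or that apply only to a special class of systems.
\end{remark}

\subsection{The number of tubes}

In this subsection $t_k=k$ and all interval endpoints are integers. Let $\phi$ range over Boolean combinations of predicates. Define \emph{inner formulas} $\psi$ and \emph{tasks} $\theta$ by
\[
\psi::=\phi\mid\phi\wedge\psi\mid\psi\vee\psi'\mid\phi\,\Un_{[0,c]}\psi\mid\Al_{[0,c]}\phi,
\qquad \theta::=\phi\,\Un_{[a,b]}\psi .
\]
Up to equivalence, tasks and their negations include $\Ev_I\Al_J\phi$, $\Al_I\Ev_J\phi$ and $\Al_I(\neg\phi_1\vee\Ev_{[0,c]}\phi_2)$, each with one inner temporal operator. For the first two, move the left endpoint of $J$ into $I$.

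\begin{proposition}\label{prop:fragment}
Let $\varphi$ be built with $\neg,\wedge,\vee$ from $m$ occurrences of tasks. Suppose that their inner formulas contain $d$ occurrences of temporal operators, with bounds $c_1\ge\dots\ge c_d$. Then, for every $k$,
\[
\gamma_k\le3^m\prod_{i=2}^d(c_i+1).
\]
In particular, if $d\le1$, then $3^m$ ordered tubes suffice for all time bounds.
\end{proposition}

\begin{proof}
We identify formulas with their languages and use formula progression \citep{bacchus}. Let $\psi_i^j$ be the subformula headed by the $i$-th inner temporal operator, with $c_i$ replaced by $j$.

If $\sigma$ violates $\phi$, the residuals by $\sigma$ of $\phi$, $\phi\wedge\psi$, $\Al_{[0,j]}\phi$ and $\phi\,\Un_{[a,b]}\psi$ are empty. Otherwise the first three are $\Sigma^\omega$, $\psi/\sigma$ and $\Al_{[0,j-1]}\phi$, the last being read as $\Sigma^\omega$ when $j=0$. The fourth is the union of $\psi/\sigma$, present if $a=0$, and $\phi\,\Un_{[\max\{a-1,0\},b-1]}\psi$, present if $b\ge1$. By structural induction, every successor of an inner subformula, or of some $\psi_i^j$ with $j\le c_i$, is either $\Sigma^\omega$ or a union of languages $\psi_{i'}^{j'}$ with $0\le j'<c_{i'}$.

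After $k+1$ letters, the residual of a task therefore has one of three types:
\begin{itemize}
\item the language $\Sigma^\omega$;
\item a possibly empty union of its languages $\psi_i^j$ with $j<c_i$;
\item such a union together with the task itself, its interval moved back by $k+1$ and cut at $0$.
\end{itemize}
For fixed $i$ the $\psi_i^j$ are nested, so operator $i$ contributes one of at most $c_i+1$ nested languages, counting $\emptyset$.

Fix the types of all tasks and the contributions of operators $2,\dots,d$. Residuals commute with Boolean operations, and $\varphi$ is increasing or decreasing in each single occurrence of a task. Varying the contribution of operator $1$ thus produces a chain. These chains cover $R_k$.
\end{proof}

The next result shows that the exponent $d-1$ is sharp, that the gain over sets can be exponential, and that some simple formulas remain expensive.

\begin{proposition}\label{prop:sizes}
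Suppose that all combinations of predicate values occur.
\begin{itemize}
\item[(i)] Let $\varphi=\bigwedge_{i=1}^d\Al_{[0,b]}\Ev_{[0,c]}\mu_i$ with $b>c\ge1$, and let all $\mu_i$ hold initially. Then $\rho\ge(b-c)(c+1)^d$ and
\[
\frac{(b-c)(c+1)^{d-1}}{d+1}\le\beta\le(b+c)(c+1)^{d-1}.
\]
\item[(ii)] Let $\varphi=(\neg\mu\vee\Ev_{[a,a]}\mu)\,\Un_{[0,a-1]}(\neg\mu\wedge\Ev_{[a,a]}\mu)$ with $a\ge1$, and let $\mu$ fail initially. Then $\rho\ge2^{a-1}$ and $\beta\le2a-1$. One ordered tube with $(a+1)$-bit values suffices.
\item[(iii)] Let $\varphi=\Ev_{[1,a]}(\mu\wedge\Al_{[a,2a]}\mu)$ with $a\ge1$. Then $\beta\ge\binom{a}{\lceil a/2\rceil}$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Case (i).} The formula says that no coordinate of the label has $c+1$ consecutive zeros at times $0,\dots,b+c$. A nontrivial residual at time $k$ is determined by the vector $e\in\{0,\dots,c\}^d$ of numbers of trailing zeros. Call it $r(k,e)$. It decreases with $e_1$, so $\gamma_k\le(c+1)^{d-1}$, and \eqref{eq:bounds} gives the upper bound.

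Now restrict to $c\le k<b$. Every $e$ then occurs, and $r(k,e)$ is nontrivial. We claim that
\begin{equation}\label{eq:order}
r(k,e)\subseteq r(k',e')\quad\Longrightarrow\quad k\le k'\ \text{ and }\ e\ge e'.
\end{equation}
If $e_i<e_i'$, take the word whose only zeros are the first $c-e_i$ entries of coordinate $i$. If $k>k'$, take the word whose only zeros are at positions $b-k',\dots,b+c-k'$; the first of these is at least $2$. In each case the word lies in $r(k,e)\setminus r(k',e')$, which proves \eqref{eq:order}. So these $(b-c)(c+1)^d$ residuals are distinct.

If $k'\ge k+c+1$, then $r(k',e')$ is reached from $r(k,e)$ by reading, in coordinate $i$, ones followed by $e_i'$ zeros. Two such residuals cannot share a chain of a schedule. Hence $k$ varies by at most $c$ within such a chain. By \eqref{eq:order}, $k-\sum_ie_i$ is strictly monotone along it. The chain therefore contains at most $(d+1)c+1\le(d+1)(c+1)$ of these residuals, and the lower bound follows.

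\emph{Case (ii).} The formula holds exactly when $\sigma_0\cdots\sigma_{a-1}$ is lexicographically smaller than $\sigma_a\cdots\sigma_{2a-1}$, that is, when
\[
\sum_{i=0}^{a-1}2^{a-1-i}(\sigma_{a+i}-\sigma_i)>0 .
\]
At each time, the residual is an increasing function of the part of this sum that has been read. That part is an integer of absolute value less than $2^a$. So each $R_k$ is a chain with fewer than $2^{a+1}$ members, and $\beta\le H=2a-1$. At time $a-1$, the residual requires the next $a$ bits to encode a number greater than a given $j\in\{0,\dots,2^{a-1}-1\}$. These residuals are distinct and nontrivial.

\emph{Case (iii).} Let $S\subseteq[a]$ be the set of times in $[a]$ at which $\mu$ held. The residual at time $a$ is
\[
\{v:\ v_i=\dots=v_{i+a}=1\text{ for some }i\in S\}.
\]
For $i\in[a]$, it contains the word with ones exactly at $i,\dots,i+a$ if and only if $i\in S$. Sets $S$ of size $\lceil a/2\rceil$ therefore give pairwise incomparable nontrivial residuals. Apply \eqref{eq:bounds}.
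\end{proof}

The formula in (iii) belongs to the fragment of \citet{source}, and its tTLT has tubes of total length $3a$. By Remark~\ref{rem:sets}, when $\mu$ and $\neg\mu$ each hold at infinitely many states, no such tree of polynomial total length is exact for all systems.

\section{Online Control Synthesis}

This section turns the chain functions into a controller. No further offline backups are required.

\subsection{Definitions and notation}

The controller stores the current residual $r_k=\mathcal L_\varphi/(\lambda(x_0)\cdots\lambda(x_k))$. If $r$ is the $i$-th largest member of the chain $C$, define the control set
\begin{equation}\label{eq:control}
\mathbb U(x,r)=\bigl\{u\in U:\ T_C[V^*](f(x,u,w))\ge i\ \text{ for all }w\in W\bigr\}.
\end{equation}
Put $\mathbb U(x,\emptyset)=\emptyset$ and $\mathbb U(x,\Sigma^\omega)=U$.

\subsection{Online control synthesis}

Algorithm~\ref{alg} computes a single one-step control set at each time, whatever the size of the formula.

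\begin{algorithm}[ht]
\caption{\textit{exactOnlineSynthesis}}\label{alg}
\begin{algorithmic}[1]
\Require the chain functions $V^*$, the residual $r_0$ and the state $x_0$
\If{$x_0\notin V^*\langle r_0\rangle$}
\State \Return ``not robustly satisfiable''
\EndIf
\For{$k=0,1,2,\dots$}
\State compute $\mathbb U(x_k,r_k)$
\State apply any $u_k\in\mathbb U(x_k,r_k)$ and observe $x_{k+1}$
\State $r_{k+1}\gets r_k/\lambda(x_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Let $\varphi$ be a bounded STL formula, or a safety formula under uniform sampling. For every system \eqref{eq:sys}, Algorithm~\ref{alg} passes its initial test if and only if $\varphi$ is robustly satisfiable from $x_0$. In that case, for all disturbances and all choices of $u_k\in\mathbb U(x_k,r_k)$:
\begin{itemize}
\item[(i)] every control set $\mathbb U(x_k,r_k)$ is nonempty;
\item[(ii)] the trajectory satisfies $\varphi$;
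\item[(iii)] if an input outside $\mathbb U(x_k,r_k)$ were applied at time $k$, no continuation could guarantee $\varphi$.
\end{itemize}
For bounded $\varphi$, the offline data are computed with $\beta$ backups. If, in addition, every label is carried by infinitely many states, then no backup algorithm with fewer calls decides robust satisfiability for all systems and all initial states with label $\sigma_0$.
\end{theorem}

\begin{proof}
The claim about the test follows from $V^*\langle r_0\rangle=\Sat(r_0)$. By \eqref{eq:target} and \eqref{eq:control},
\[
\mathbb U(x,r)=\{u\in U:f(x,u,W)\subseteq\Tar(r)\},
\]
and this also holds for trivial $r$. Suppose that $x_k\in\Sat(r_k)$. By Proposition~\ref{prop:dp}, $\mathbb U(x_k,r_k)$ is nonempty. Each of its members gives $x_{k+1}\in\Tar(r_k)$, which means $x_{k+1}\in\Sat(r_{k+1})$. Induction proves (i). It also shows that no $r_k$ is empty, so (ii) follows from \eqref{eq:closed}.

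A continuation of the history $x_0,\dots,x_k$ guarantees $\varphi$ exactly when it enforces $r_k$ from $x_k$. Hence (iii) is the ``only if'' part of Proposition~\ref{prop:dp}. The last two claims are Theorem~\ref{thm:construct}(ii) and Theorem~\ref{thm:lower}; for trivial $r_0$ we have $\beta=0$ and there is nothing to prove.
\end{proof}

\section{Case Studies}

We apply the results to the two vehicle tasks of \citet{source}. The numbers below are operation counts derived from the formulas. No simulations are reported.

\subsection{Car overtaking example}

Both overtaking specifications have the form
\[
\phi_1\Un_{I_1}\phi_2\ \wedge\ \phi_3\Un_{I_2}\phi_4\ \wedge\ \phi_5\Un_{I_3}\Al_{[0,c]}\phi_6\ \wedge\ \Al_{I_4}\phi_7 .
\]
In a nonempty residual at time $k$, each of the first two conjuncts is either fulfilled or pending, and the last is determined by $k$. By the proof of Proposition~\ref{prop:fragment}, the third lies in one of two chains. Hence eight ordered tubes give the guarantees of Theorem~\ref{thm:online}, for every uniform sampling period.

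\subsection{Car parking example}

With time measured in samples of $0.05$ seconds, the parking specification is
\[
\Al_{[0,1200]}\neg\mu_3\ \wedge\ \Ev_{[0,200]}\Al_{[0,600]}\mu_1\ \wedge\ \Ev_{[200,800]}\mu_2\ \wedge\ \Ev_{[800,1200]}\mu_4 .
\]
Here $\mu_1$ is the parking lot, $\mu_2$ a spot inside it, $\mu_3$ the obstacles and $\mu_4$ the exit. No predicate holds initially.

In a nonempty residual, the first conjunct is determined by $k$, and the residuals of the second form one chain. For $k<200$, the other two conjuncts are determined by $k$. For $200\le k<800$, the third has two possible statuses and the fourth is determined by $k$. For $k\ge800$, the second and third are decided, and the two statuses of the fourth are nested. Thus two ordered tubes suffice, and
\[
\beta\le200+2\cdot600+400=1800 .
\]
For comparison, the five reachable tubes of the tTLT have total length $1200+600+200+800+1200=4000$.

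Exactness with sets alone costs much more. Consider histories that enter the lot at a time $e\in[200]$ and stay in it, away from the spot and the obstacles, up to a time $k$ with $200\le k<600$. The residual has depth $1200-k$, and the least number of leading $\mu_1$-letters among its words is $e+600-k$. These $400\cdot200$ residuals are therefore distinct. Every label is carried by infinitely many states, since the heading can be varied. By Remark~\ref{rem:sets}, a set-based tree that is exact for all systems needs at least $80{,}000$ predecessor computations for this task.

\section{Conclusion}

We gave an exact online synthesis method for uncertain discrete-time systems under bounded STL formulas with arbitrary nesting. When the dynamics are accessed only through Bellman backups and every label is carried by infinitely many states, its offline cost $\beta$ is the minimum for each formula. The corresponding minimum for set computations is $\rho$, which can be exponentially larger. Two questions remain open: the complexity of finding a shortest schedule, and the optimal count for restricted classes such as linear systems with convex predicates.

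\begin{thebibliography}{99}

\bibitem[Bacchus and Kabanza(1998)]{bacchus}
Bacchus F and Kabanza F (1998) Planning for temporally extended goals. \emph{Annals of Mathematics and Artificial Intelligence} 22: 5--27.

\bibitem[Baier and Katoen(2008)]{baier}
Baier C and Katoen JP (2008) \emph{Principles of Model Checking}. MIT Press.

\bibitem[Belta et~al.(2017)]{belta}
Belta C, Yordanov B and Gol EA (2017) \emph{Formal Methods for Discrete-Time Dynamical Systems}. Springer.

\bibitem[Bertsekas and Rhodes(1971)]{bertsekas}
Bertsekas DP and Rhodes IB (1971) On the minimax reachability of target sets and target tubes. \emph{Automatica} 7(2): 233--247.

\bibitem[Brim et~al.(2011)]{brim}
Brim L, Chaloupka J, Doyen L, Gentilini R and Raskin JF (2011) Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design} 38(2): 97--118.

\bibitem[Chatterjee et~al.(2018)]{chatterjee}
Chatterjee K, Dvo\v{r}\'ak W, Henzinger M and Loitzenbauer V (2018) Lower bounds for symbolic computation on graphs: Strongly connected components, liveness, safety, and diameter. In: \emph{SODA}. arXiv:1711.09148.

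\bibitem[Colcombet et~al.(2022)]{cfh}
Colcombet T, Fijalkow N and Horn F (2022) Playing safe, ten years later. arXiv:2212.12024. Preliminary version in \emph{FSTTCS} 2014.

\bibitem[Dilworth(1950)]{dilworth}
Dilworth RP (1950) A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51(1): 161--166.

\bibitem[Dwork et~al.(2005)]{dwork}
Dwork C, Naor M and Wee H (2005) Pebbling and proofs of work. In: \emph{CRYPTO}.

\bibitem[Filiot et~al.(2009)]{filiot}
Filiot E, Jin N and Raskin JF (2009) An antichain algorithm for LTL realizability. In: \emph{CAV}.

\bibitem[Han et~al.(2025)]{han}
Han T, Li S and Yin X (2025) Model predictive online monitoring of dynamical systems for nested signal temporal logic specifications. arXiv:2505.19703.

\bibitem[Hirsch et~al.(2026)]{hirsch}
Hirsch D, Sharpless W and Herbert S (2026) Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability. arXiv:2608.27654.

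\bibitem[Jiang et~al.(2024)]{jiang}
Jiang FJ, Munhoz Arfvidsson K, He C, Chen M and Johansson KH (2024) Guaranteed completion of complex tasks via temporal logic trees and Hamilton-Jacobi reachability. In: \emph{IEEE CDC}.

\bibitem[Maler and Nickovic(2004)]{maler}
Maler O and Nickovic D (2004) Monitoring temporal properties of continuous signals. In: \emph{FORMATS/FTRTFT}.

\bibitem[Parys(2013)]{parys}
Parys P (2013) Some results on complexity of $\mu$-calculus evaluation in the black-box model. \emph{RAIRO Theoretical Informatics and Applications} 47(1).

\bibitem[Peng et~al.(2026)]{peng}
Peng Y, Yan J, Ze K, Wang W and Pan Y (2026) Disturbance rejection control under nested signal temporal logic specifications: A recursive design approach. arXiv:2605.21708.

\bibitem[Raman et~al.(2015)]{raman}
Raman V, Donz\'e A, Sadigh D, Murray RM and Seshia SA (2015) Reactive synthesis from signal temporal logic specifications. In: \emph{HSCC}.

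\bibitem[Rousseas and Dimarogonas(2026)]{rousseas}
Rousseas P and Dimarogonas DV (2026) An operator-based approach to STL. arXiv:2605.28092.

\bibitem[Sharpless et~al.(2026)]{sharpless}
Sharpless W, So O, Hirsch D, Herbert S and Fan C (2026) Bellman value decomposition for task logic in safe optimal control. arXiv:2602.19532.

\bibitem[Sun et~al.(2026)]{sun}
Sun J, Yang Y, Yao S, Xue H, Fu H and Zhou Z (2026) Feedback completion certificates for repeated dwell tasks with time windows. arXiv:2611.29525.

\bibitem[Yu et~al.(2024)]{source}
Yu P, Gao Y, Jiang FJ, Johansson KH and Dimarogonas DV (2024) Online control synthesis for uncertain systems under signal temporal logic specifications. \emph{The International Journal of Robotics Research} 43(6): 765--790. arXiv:2103.09091.

\bibitem[Yu et~al.(2023)]{yutan}
Yu P, Tan X and Dimarogonas DV (2023) Continuous-time control synthesis under nested signal temporal logic specifications. arXiv:2309.14347.

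\bibitem[X.~Yu et~al.(2022)]{xyu}
Yu X, Dong W, Yin X and Li S (2022) Model predictive monitoring of dynamical systems for signal temporal logic specifications. arXiv:2209.12493.

\end{thebibliography}

\end{document}
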